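# A deterministic cutting plane algorithm with convergence rate below √e/2 and quadratic amortized work per cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subseteq[-R,R]^n$ be a convex set given by a separation oracle, and let $R\ge 2r>0$. We give a deterministic algorithm that finds a point of $S$ or concludes that $S$ contains no ball of radius $r$. It makes at most $1+n\ln(R/r)/\ln(1/\rho)$ oracle calls, where $\rho<\sqrt e/2=0.8243\ldots$ is an absolute constant. It uses $O(n^3\ln(R/r))$ operations in exact real arithmetic, without fast matrix multiplication. The best rate we know for an earlier deterministic polynomial algorithm belongs to the more expensive method of inscribed ellipsoids, whose dimension-free guarantee per cut cannot be better than $\sqrt e/2$. Our margin below this value is very small, and randomized centroid methods still have a better rate at a higher cost. The same bounds hold for convex minimization when the near-optimal points contain a ball of radius $r$.

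*Keywords:* Convex programming; Cutting planes; Oracle complexity; Inscribed ellipsoids

## 1. Introduction

A separation oracle for a convex set $S\subseteq[-R,R]^n$ takes a point $x$. It either confirms that $x\in S$ or returns $a\ne0$ with $S\subseteq\{y:a^Ty\ge a^Tx\}$. The *feasibility problem* is to find a point of $S$ or to conclude that $S$ contains no Euclidean ball of radius $r$. An algorithm has *rate* $\rho$ if, in every dimension, it needs at most $(1+o(1))\,n\ln(R/r)/\ln(1/\rho)$ calls as $R/r\to\infty$.

For $R=2^L$ and $r=2^{-L}$, Vaidya [15] solved this problem with $O(nL)$ calls and one matrix inversion per iteration. His analysis guarantees a decrease of order $10^{-7}$ per iteration in the logarithm of the volume; Anstreicher [1] improved the constants. Lee, Sidford and Wong [10] reduced the arithmetic, and Jiang, Lee, Song and Wong [6] brought it to $O(n^2)$ per call with a randomized algorithm. Obozov and Gasnikov [13] recently obtained $O(n^2)$ per iteration deterministically, with a guaranteed potential gain of $10^{-45}$ per iteration.

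Much better rates are known for slower algorithms. The centroid method [11,12] has rate $1-1/e$ by Grünbaum's inequality [5], and randomized polynomial algorithms approach this rate [3]. Among deterministic polynomial algorithms, the best rate we know is that of the method of inscribed ellipsoids, with the bound $0.844$ proved in [14,7]. Computing one such ellipsoid for $m$ constraints by the method of [9] takes $O(m^{3.5})$ operations, up to logarithms.

We show that a better rate than that of inscribed ellipsoids is compatible with the arithmetic cost of [6,13]. Put
$$\Delta_0=\ln2-\tfrac12=\ln(2/\sqrt e).$$

**Main Theorem.** *There are an absolute constant $\Delta>\Delta_0$ and a deterministic algorithm that solves the feasibility problem, for all $n\ge1$ and $R\ge2r>0$, with at most*
$$1+\frac{n\ln(R/r)}{\Delta}\ \le\ 1+5.18\,n\ln(R/r)$$
*oracle calls. It performs $O(n^3\ln(R/r))$ exact arithmetic operations and comparisons, takes one square root per call, and stores $O(n^2)$ real numbers. It does not use fast matrix multiplication.*

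In the normalization of [15] this is at most $7.18\,nL+1$ calls and $O(n^3L)$ operations.

The result has three limitations. The margin $\Delta-\Delta_0$ is tiny and the constant in the operation count is very large; we evaluate neither. We do not improve the rate of the randomized centroid method or the order of the operation count in [13]. We do not analyze bit complexity.

The idea is as follows. The algorithm maintains a dual certificate for the largest inscribed ellipsoid, and an explicit rank one update improves the certificate by about $\Delta_0$ after any cut. The improvement is this small only when the cut is nearly opposite to a cluster of nearly parallel constraints. Such a cut makes the weighted system of normals more symmetric, which we measure by its third moment. To keep producing these cuts, the oracle must force the weights to move. We update weights lazily, so every forced move yields a definite additional gain.

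Several ingredients come from earlier work. Deleting constraints of small leverage is due to Vaidya [15]. Coordinate ascent on a log determinant goes back at least to Khachiyan [8]. Our weights approximate $\ell_1$ Lewis weights, and Section 3 uses the contraction argument of Cohen and Peng [4]. Correcting the largest discrepancies of a reference matrix, and retaining a linear term for each deleted constraint, both appear in [13].

Section 2 describes the algorithm and derives its complexity. Section 3 states three theorems on its steps. Section 4 treats optimization, and Section 5 compares the rate with that of inscribed ellipsoids. Sections 6 and 7 contain the remaining proofs.

## 2. An overview

The algorithm stores $m$ rows. Row $i$ consists of an inequality $a_i^Ty\ge b_i$ valid for $S$, a *multiplier* $z_i>0$ and a *weight* $d_i>0$. Define
$$H=\sum_i d_ia_ia_i^T,\qquad \|a\|=\sqrt{a^TH^{-1}a},\qquad \sigma_i=d_i\|a_i\|^2,\qquad v_i=\frac{H^{-1/2}a_i}{\|a_i\|}.$$
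The Euclidean norm is written $|\cdot|$. The $v_i$ are unit vectors, and
$$\sum_i\sigma_iv_iv_i^T=\mathrm{Id},\qquad \sum_i\sigma_i=n.\tag{2.1}$$
Let $c_{ij}=v_i^Tv_j$ and $P_{ij}=\sqrt{\sigma_i\sigma_j}\,c_{ij}$, so that $\sum_jP_{ij}^2=\sigma_i$. For a set $I$ of rows, let
$$\sigma(I)=\sum_{i\in I}\sigma_i,\qquad X(I)=\sum_{i\in I,\ j\notin I}P_{ij}^2\le\sigma(I).$$
The mismatch between a multiplier and its weight is measured by
$$\ell_i=\ln\frac{z_i}{\sqrt{d_i\sigma_i}}=\ln\frac{z_i}{d_i\|a_i\|}=\ln\frac{z_i\|a_i\|}{\sigma_i},\qquad t_i=\tanh\ell_i=\frac{z_i^2-d_i\sigma_i}{z_i^2+d_i\sigma_i}.\tag{2.2}$$

Fix a sufficiently small absolute constant $\tau>0$ with $\sqrt\tau$ rational. Set
$$\beta=\tau^{3/2},\quad \kappa=\frac\beta{22},\quad \mu=\tau^2,\quad \eta=8\beta\tau,\quad \alpha=\frac{\eta^3\mu}{2500},\quad \Delta=\Delta_0+\frac\kappa8,$$
and let $f(t)=\eta t/(\tau^2+t^2)$.

The algorithm starts with the $2n$ inequalities $\pm y_j\ge-R$, each with $z_i=1/(2R)$ and $d_i=1/(2R^2)$. Thus $\sigma_i=1/2$ and $\ell_i=0$. Each step executes the first of the following cases that applies.

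**Case 1.** *Some $|t_i|>\tau$.* Find a nonempty set $I=\{i:\varepsilon t_i>\xi\}$, with $\varepsilon\in\{1,-1\}$ and $\xi\ge\tau$, such that
$$\sum_{i\in I,\ j\notin I}P_{ij}^2\,\bigl(\beta-|t_i-t_j|\bigr)\le\frac12\sum_{i\in I}\sigma_i|f(t_i)|.\tag{2.3}$$
Multiply $d_i$ by $(1+\eta^2)^\varepsilon$ for all $i\in I$.

**Case 2.** *Some $\sigma_i<\mu$.* Delete one such row.

**Case 3.** *For some row $k$, the set $I=\{j:c_{jk}\ge0.9\}$ satisfies*
$$-\sum_{i\in I}\sigma_if(t_i)\ge10\tau X(I)+\eta\,\sigma(I).\tag{2.4}$$
Divide $d_i$ by $1+\eta^2$ for all $i\in I$.

**Case 4.** Call the oracle at
$$x=H^{-1}\sum_id_ia_i\Bigl(b_i+\frac{\sigma_i(1-f(t_i))}{z_i}\Bigr).\tag{2.5}$$
Stop if $x\in S$. Otherwise scale the returned vector so that $\|a\|=1$. Replace every stored $z_i$ by $z_i-\frac12d_ia_i^TH^{-1}a$. Then add the row $a^Ty\ge a^Tx$ with multiplier $1/2$ and weight $1/3$.

Let $N$ count the rows added in Case 4, and let $M$ be the sum of $|I|$ over the steps of Cases 1 and 3. Put $\Lambda=\ln(R/r)$, which we treat as given. The algorithm reports that $S$ contains no ball of radius $r$ as soon as
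$$N>n\Lambda/\Delta\quad\text{or}\quad M>2n\Lambda/\alpha.\tag{2.6}$$

The analysis uses a potential that the algorithm never computes. Let $\sum^*$ denote a sum over all rows, including deleted ones; a deleted row keeps its last multiplier. Define
$$\Psi(\ell)=\int_0^\ell f(\tanh s)\,ds\ge0,\qquad \varphi(\ell)=\ell-\Psi(\ell),$$
$$V=\frac12\ln\det H+\sum_i\sigma_i\varphi(\ell_i)+{\sum_i}^*z_ib_i,$$
$$\Theta=\sum_{i,j}\sigma_i\sigma_jc_{ij}^3,\qquad W=V-\kappa\Theta.$$
Here $\Theta$ is the squared norm of $\sum_i\sigma_iv_i^{\otimes3}$, so $W\le V$. Initially $\Theta=0$ and $W=-n\ln R-n$.

**Convergence Lemma.** *Every step is well defined. After every step $H$ is positive definite, all multipliers are positive, $\sum^*z_ia_i=0$, $m\le n/\mu+1$, and*
$$W\ge-n\ln R-n+(\Delta_0+\kappa/7)N+\alpha M-\kappa n/50.$$

The proof is in Section 3.

### Bounding the number of oracle calls

Suppose that a ball of radius $r$ satisfies all inequalities generated so far. Lemma 1 (Section 6) gives $W\le-n\ln r-n$. Since $\Lambda\ge\ln2$,
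$$(\Delta_0+\kappa/7)N+\alpha M\le n\Lambda+\kappa n/50\le(1+\kappa/30)\,n\Lambda.$$
Since $\Delta<1/5$, we have $(1+\kappa/30)\Delta\le\Delta_0+\kappa/7$. Hence neither inequality in (2.6) holds, and a negative report is always correct. Every unsuccessful call increases $N$, so there are at most $1+n\Lambda/\Delta$ calls.

### Bounding the number of arithmetic operations

We maintain $H^{-1}$ and the matrix $(a_i^TH^{-1}a_j)_{i,j}$. Since $m=O(n)$, the Sherman–Morrison formula updates both in $O(n^2)$ operations when one row is added, deleted or reweighted. They give $\sigma_i$, $t_i$, $P_{ij}^2$ and the tests $c_{ij}\ge0.9$ by rational operations.

In Case 1 we sort the $t_i$ and enlarge $I$ one row at a time, updating both sides of (2.3) in $O(m)$ operations per row. When Case 3 is tested, all $\sigma_j\ge\mu$, so by (2.1) each candidate set has at most $1/(0.81\mu)$ elements. Each candidate is therefore tested in $O(m)$ operations. Formula (2.5) costs $O(n^2)$.

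There are at most $N+2n$ deletions, so the total work is $O((M+N+n)n^2)=O(n^3\Lambda)$. The Main Theorem thus follows from the Convergence Lemma and Lemma 1.

## 3. Rescaling weights, adding a plane and deleting a plane

The three theorems below describe one step, taken from a state with $H$ positive definite and all multipliers positive. They are proved in Section 7.

**Theorem 1.** *In Case 1 a set satisfying (2.3) exists. If all $|\ell_i|\le4$, a step of Case 1 or Case 3 increases $W$ by at least $\eta^3\sigma(I)/10$.*

**Theorem 2.** *Adding a row in Case 4 keeps all multipliers positive and leaves $\sum^*z_ia_i$ unchanged. Afterwards all $|\ell_i|\le0.6$ and all $\sigma_i\ge3\mu/4$. The potential $W$ increases by at least $\Delta_0+\kappa/6$.*

**Theorem 3.** *After a deletion in Case 2, $H$ is positive definite and all $|\ell_i|\le0.6$. The potential $W$ decreases by at most $\kappa/100$.*

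**Proof of the Convergence Lemma.** We argue by induction on the steps, and show in addition that
$$|\ell_i|\le3.6,\qquad\sigma_i\ge\mu/250.\tag{3.1}$$
Take as reference either the initial state or a state just after an addition or deletion, and mark its quantities by $^\circ$. Then $|\ell_i^\circ|\le0.6$. Put $h_i=\ln(d_i/d_i^\circ)$. The multipliers stay fixed until the next addition, and one rescaling changes $h_i$ by less than $0.1$.

Until the next addition, all $h_i\le2$. Indeed, while this holds we have $H\preceq e^2H^\circ$, even if rows have been deleted. By (2.2),
$$\|a_i\|\ge\|a_i\|^\circ/e,\qquad\ell_i\le1.6-h_i.\tag{3.2}$$
A weight increases only when $\ell_i>0$, hence only when $h_i<1.6$.

Until the next addition or deletion, all $h_i\ge-2$. While this holds, $H\succeq e^{-2}H^\circ$ and $\ell_i\ge-1.6-h_i$. A weight decreases only when $\ell_i\le0.1$, hence only when $h_i\ge-1.7$.

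Using the most recent reference state gives $|\ell_i|\le3.6$. Now use the state after the most recent addition, or the initial state if there has been none. There $\sigma_i^\circ\ge3\mu/4$. From $\sigma_i=z_i\|a_i\|e^{-\ell_i}$ and (3.2) we get $\sigma_i\ge e^{-5.2}\sigma_i^\circ\ge\mu/250$. This proves (3.1).

By Theorem 1, each rescaling therefore gains at least $\alpha|I|$. Each addition gains at least $\Delta_0+\kappa/6$, and each of the at most $N+2n$ deletions loses at most $\kappa/100$. Summing gives the bound on $W$.

A row is added only when all $\sigma_i\ge\mu$, so $m\le n/\mu+1$. The remaining assertions hold initially and are preserved by Theorems 2 and 3. ∎

## 4. The convex optimization problem

Let $g$ be convex with minimum $g^*$ over $S$, and let $\delta>0$. Assume that
$$S_\delta=\{y\in S:g(y)\le g^*+\delta\}$$
contains a ball of radius $r\le R/2$. Assume also that at each $x\in S$ we can evaluate $g$, and either recognize $x$ as optimal or find $a\ne0$ with $\{y:g(y)\le g(x)\}\subseteq\{y:a^Ty\ge a^Tx\}$.

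In Case 4, when $x\in S$, use this vector $a$ instead of stopping. When (2.6) occurs, output the feasible test point with the least value of $g$.

If no test point belonged to $S_\delta$, every generated inequality would be valid for $S_\delta$, and by Section 2 condition (2.6) could not occur. So the output lies in $S_\delta$. There are at most $1+n\Lambda/\Delta$ test points and $O(n^3\Lambda)$ further operations.

## 5. Comparison with the method of inscribed ellipsoids

For a convex body $K$, let $w(K)$ be the volume of its largest inscribed ellipsoid. The method of [14] cuts through the center of that ellipsoid and measures progress by $w$. We recall that Khachiyan [7] conjectured $\sqrt e/2$ to be the sharp factor for one cut. This follows from our lemmas; we include it for comparison and claim no priority for it.

**Proposition.** *If a hyperplane through the center of the largest inscribed ellipsoid cuts off $K'$ from $K$, then $w(K')\le(\sqrt e/2)\,w(K)$. No smaller constant is valid in all dimensions.*

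**Proof.** Normalize the ellipsoid to the unit ball. By John's theorem (see [2]) there are unit vectors $v_i$ and numbers $\sigma_i>0$ satisfying (2.1), with $\sum\sigma_iv_i=0$ and $v_i^Ty\ge-1$ on $K$.

Use these inequalities as rows, with $z_i=d_i=\sigma_i$, and replace $f$ by zero. Then $\ell_i=0$, $V=-n$, and (2.5) gives $x=0$. By Lemma 3, adding the cut raises $V$ by at least $\Delta_0$. Lemma 1 then gives the inequality.

For sharpness, let $n\ge2$ and take a regular simplex circumscribed about the unit ball, with one facet on $y_n=-1$. Keep the part with $y_n\le0$. Consider the ellipsoid centered at $(0,\dots,0,-\frac12)$ whose last semiaxis is $\frac12$ and whose other semiaxes are $\sqrt{n/(n-1)}$.

Each remaining facet has an outer unit normal with last coordinate $1/n$. The support function of the ellipsoid at such a normal is
$$-\frac1{2n}+\sqrt{\frac1{4n^2}+1+\frac1n}=1.$$
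Hence $w(K')/w(K)\ge\frac12\bigl(\frac n{n-1}\bigr)^{(n-1)/2}$, which tends to $\sqrt e/2$. ∎

Thus no sharpening of the one-cut inequality for inscribed ellipsoids can give the rate of the Main Theorem in all dimensions.

## 6. Properties of the potential

In Sections 6 and 7, constants in $O(\cdot)$ are absolute and independent of $\tau$. Put $\chi=\varphi-\varphi'/2$. The definition of $f$ gives
$$|\Psi'|\le4\beta,\qquad|\Psi''|\le\eta/\tau^2=8\sqrt\tau,\qquad\tfrac12\le\chi'\le2.\tag{6.1}$$
Substituting $t=\tanh s$ in the integral for $\Psi$ gives
$$\Psi(\ell)=O(\eta\ln(1/\tau))\quad\text{for }|\ell|\le0.6.\tag{6.2}$$

Lemma 1 shows that $V$ bounds the volume of every inscribed ellipsoid.

**Lemma 1.** *Suppose that $\sum^*z_ia_i=0$ and that the ellipsoid $\{y+Eu:|u|\le1\}$, with $E$ nonsingular, satisfies all rows, including deleted ones. Then $V\le-\ln|\det E|-n$.*

Lemma 2 describes a rescaling. Put $\gamma_i=\sum_j\sigma_jc_{ij}^3$. By (2.1), $|\gamma_i|\le1$.

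**Lemma 2.** *Multiply $d_i$ by $e^s$ for $i\in I$, and let a dot denote differentiation in $s$. Then:*

(a) $|\dot\sigma_i|\le\sigma_i$, $|\dot\ell_i|\le1$, *and* $\sum_{i\in I,j\notin I}\dot P_{ij}^2\le\sigma(I)/4$.

(b) $\dot V=\frac12\sum_{i\in I}\sigma_if(t_i)+\sum_{i\in I,j\notin I}P_{ij}^2\bigl(\chi(\ell_i)-\chi(\ell_j)\bigr)$.

(c) $|\dot\Theta|\le11X(I)$.

(d) *If $I=\{k\}$, then $X(I)=\dot\sigma_k$ and $\dot\Theta\le\sigma_k(1+2\gamma_k-3\gamma_k^2)$.*

Lemma 3 describes an addition. Give the new row the index $0$ and mark new values by a superscript $+$. For the old rows put
$$u=H^{-1/2}a,\quad c_i=v_i^Tu,\quad y_i=c_i/2,\quad q_i=e^{-\ell_i},$$
$$\lambda_i=\ln(1-y_iq_i)-\tfrac12\ln(1-y_i^2),$$
$$B_i=(1-y_i^2)\Psi(\ell_i+\lambda_i)-\Psi(\ell_i)+\Psi'(\ell_i)y_iq_i.$$
Since $|u|=1$, we have $\sum\sigma_ic_i^2=1$. The quantity
$$D=\sum_i\sigma_ic_i^2(1+c_i)\ge0$$
measures how far the cut is from the worst case.

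**Lemma 3.** *Suppose that all $|\ell_i|\le0.1$ and that a row is added by the formulas of Case 4. Then $\sum^*z_ia_i$ is unchanged, and*
$$\sigma_0^+=\tfrac14,\quad\ell_0^+=\tfrac12\ln3,\quad\sigma_i^+=\sigma_i(1-y_i^2),\quad z_i^+=z_i(1-y_iq_i),\quad\ell_i^+=\ell_i+\lambda_i.$$
*Moreover,*
$$V^+-V\ge\Delta_0+\frac D{12}-O\bigl(\max_i\ell_i^2\bigr)-\frac14\Psi(\ell_0^+)-\sum_i\sigma_iB_i.$$

Lemmas 1 and 3 also hold, with the same proofs, when $f$ and $\Psi$ are replaced by zero.

### 6.1. Proofs of Lemmas 1 to 3

**Proof of Lemma 1.** Each row satisfies $a_i^Ty-b_i\ge|E^Ta_i|$. Therefore
$${\sum_i}^*z_ib_i=-{\sum_i}^*z_i(a_i^Ty-b_i)\le-\sum_iz_i|E^Ta_i|.$$
Let $A=H^{1/2}EE^TH^{1/2}$, so that $v_i^TAv_i=|E^Ta_i|^2/\|a_i\|^2$. By (2.2) and $\ln s\le s-1$,
$$\sigma_i\varphi(\ell_i)\le\sigma_i\ell_i\le z_i|E^Ta_i|-\sigma_i-\tfrac12\sigma_i\ln(v_i^TAv_i).$$
Concavity of the logarithm and (2.1) give
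$$\sum_i\sigma_i\ln(v_i^TAv_i)\ge\sum_i\sigma_iv_i^T(\ln A)v_i=\ln\det H+2\ln|\det E|.$$
Substituting these three inequalities into $V$ proves the lemma. ∎

**Proof of Lemma 2.** Let $\Pi=\sum_{k\in I}\sigma_kv_kv_k^T$, so that $0\preceq\Pi\preceq\mathrm{Id}$. Let $\mathbf 1_i$ indicate that $i\in I$. Differentiating $P_{ij}=\sqrt{d_id_j}\,a_i^TH^{-1}a_j$ gives
$$\dot P_{ij}=\sqrt{\sigma_i\sigma_j}\,Q_{ij},\qquad Q_{ij}=v_i^T\Bigl(\frac{\mathbf 1_i+\mathbf 1_j}2\,\mathrm{Id}-\Pi\Bigr)v_j.$$
In particular $\dot\sigma_i=\sigma_iQ_{ii}$ and $\dot\ell_i=-(\mathbf 1_i+Q_{ii})/2$, with $|Q_{ii}|\le1$. The matrix $\frac12\mathrm{Id}-\Pi$ has norm at most $\frac12$. Together with (2.1), this proves (a).

We also have $\dot\sigma_i=\sum_{j\notin I}P_{ij}^2$ for $i\in I$, and $\dot\sigma_j=-\sum_{i\in I}P_{ij}^2$ for $j\notin I$. The derivative of $\frac12\ln\det H$ is $\frac12\sigma(I)$, and
$$\frac d{ds}\bigl(\sigma_i\varphi(\ell_i)\bigr)=\dot\sigma_i\chi(\ell_i)-\tfrac12\mathbf 1_i\sigma_i(1-f(t_i)).\tag{6.3}$$
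Summing proves (b).

Differentiating $\Theta=\sum P_{ij}^3/\sqrt{\sigma_i\sigma_j}$ gives
$$\dot\Theta=3\sum_{i,j}P_{ij}^2Q_{ij}-\sum_i\sigma_iQ_{ii}\gamma_i.\tag{6.4}$$
Note that $\sum_i\sigma_i|Q_{ii}|=2X(I)$, which bounds the second sum.

If $i$ and $j$ are both in $I$ or both outside it, then $Q_{ij}$ is a value of a semidefinite form, so $|Q_{ij}|\le(|Q_{ii}|+|Q_{jj}|)/2$. Such pairs contribute at most $2X(I)$ to $\sum P_{ij}^2|Q_{ij}|$. The other pairs have $|Q_{ij}|\le\frac12$ and contribute at most $X(I)$. Hence $|\dot\Theta|\le9X(I)+2X(I)$, which is (c).

For $I=\{k\}$ the identity $X(I)=\dot\sigma_k$ was shown above, and (6.4) becomes
$$\dot\Theta=\sigma_k\Bigl(2\gamma_k-3\operatorname{tr}(Y^2)+\sum_i\sigma_ic_{ik}^2\gamma_i\Bigr),\qquad Y=\sum_i\sigma_ic_{ik}v_iv_i^T.$$
The last sum is at most $1$, and $\operatorname{tr}(Y^2)\ge(v_k^TYv_k)^2=\gamma_k^2$. This proves (d). ∎

**Proof of Lemma 3.** We have $\det H^+=\frac43\det H$ and
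$$(H^+)^{-1}=H^{-1}-\tfrac14H^{-1}aa^TH^{-1},\qquad d_ia_i^TH^{-1}a=z_ic_iq_i.$$
These identities give the stated new values. The changes $\zeta_i=-\frac12d_ia_i^TH^{-1}a$ of the old multipliers satisfy $\sum\zeta_ia_i=-a/2$, which cancels the contribution of the new row.

The sum $\sum^*z_ib_i$ therefore increases by $-\sum\zeta_i(a_i^Tx-b_i)$. Equation (2.5) says that
$$\sum_id_ia_i\bigl(a_i^Tx-b_i-\sigma_i\varphi'(\ell_i)/z_i\bigr)=0,$$
so this increase equals $\sum\sigma_i\varphi'(\ell_i)y_iq_i$. Collecting terms,
$$V^+-V=\tfrac12\ln\tfrac43+\tfrac18\ln3+\sum_i\sigma_iG(y_i,q_i)-\tfrac14\Psi(\ell_0^+)-\sum_i\sigma_iB_i,\tag{6.5}$$
where
$$G(y,q)=y^2\ln q+(1-y^2)\bigl(\ln(1-yq)-\tfrac12\ln(1-y^2)\bigr)+yq.$$
Differentiation gives
$$\frac{\partial G}{\partial q}=\frac{y^2(1-q^2)}{q(1-yq)},$$
and hence $G(y_i,q_i)\ge G(y_i,1)-O(y_i^2\ell_i^2)$. Also
$$G(y,1)=y-(1-y^2)\operatorname{artanh}y=\sum_{k\ge1}\frac{2y^{2k+1}}{4k^2-1}.$$
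Thus $G(y,1)/y^2$ has derivative at least $2/3$ on $[-\frac12,\frac12]$. Since $G(-\frac12,1)=\frac38\ln3-\frac12$,
$$G(y_i,1)\ge c_i^2\Bigl(\frac38\ln3-\frac12+\frac{1+c_i}{12}\Bigr).$$
Insert this in (6.5) and use $\sum\sigma_ic_i^2=1$. The constant terms add up to $\frac12\ln\frac43+\frac12\ln3-\frac12=\Delta_0$. ∎

## 7. Proofs of theorems

**Proof of Theorem 1.** We first show that $I$ exists in Case 1. Suppose that some $t_i>\tau$; the other sign is symmetric. Put $r_i=\max(t_i-\tau,0)$, and integrate both sides of (2.3) for $I=\{i:t_i>\xi\}$ over $\xi\ge\tau$.

A pair $(i,j)$ contributes positively on the left only if $0<t_i-t_j<\beta$. It does so on an interval of length at most $\min(r_i,\beta)$. So the left integral is at most
$$\sum_i\sigma_i\,\beta\min(r_i,\beta).$$
The right integral is $\frac12\sum\sigma_if(t_i)r_i$. For $t_i>\tau$ we have $f(t_i)\ge\eta/(2t_i)$. Since $\beta\le\tau$,
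$$\tfrac12f(t_i)r_i\ge\frac\eta4\cdot\frac{r_i}{\tau+r_i}\ge\frac\eta{8\tau}\min(r_i,\beta)=\beta\min(r_i,\beta).$$
Thus (2.3) cannot fail for every nonempty set of this form.

Next we bound the gain, taking $\varepsilon=-1$ in Case 3. By Lemma 2(b,c) and $11\kappa=\beta/2$, throughout the rescaling
$$\varepsilon\dot W\ge J:=\frac\varepsilon2\sum_{i\in I}\sigma_if(t_i)+\sum_{i\in I,\ j\notin I}P_{ij}^2\Bigl(\varepsilon\bigl(\chi(\ell_i)-\chi(\ell_j)\bigr)-\frac\beta2\Bigr).$$

Consider the start of the step. In Case 1, (6.1) gives $\varepsilon(\chi(\ell_i)-\chi(\ell_j))\ge\frac12|t_i-t_j|$ for $i\in I$ and $j\notin I$. By (2.3),
$$J\ge\tfrac14\sum_{i\in I}\sigma_i|f(t_i)|\ge\eta\,\sigma(I)/8.$$
In Case 3 all $|\ell_i|\le1.1\tau$, so $|\chi(\ell_i)-\chi(\ell_j)|+\beta/2\le5\tau$. Then (2.4) gives $J\ge\eta\,\sigma(I)/2$.

The step has length $\theta=\ln(1+\eta^2)$ in $s$. By Lemma 2(a), during the step all $|\ell_i|\le5$, and $\sigma(I)$ changes by a factor of at most $e^\theta$. The Cauchy–Schwarz inequality gives
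$$\sum_{i\in I,\ j\notin I}|P_{ij}\dot P_{ij}|\le\sigma(I)/2.$$
With (6.1), these bounds show that $|\dot J|=O(\sigma(I))$. The gain is therefore at least $\theta(\eta/8-O(\theta))\sigma(I)$, which exceeds $\eta^3\sigma(I)/10$ for small $\tau$. ∎

**Proof of Theorem 2.** Cases 1 and 2 do not apply, so $\ell_i=O(\tau)$ and $\sigma_i\ge\mu$. By Lemma 3, the multipliers stay positive, $\sum^*z_ia_i$ is unchanged, and all $\sigma_i^+\ge3\mu/4$. Also
$$|\ell_i^+|\le\operatorname{artanh}\tfrac12+O(\tau)\le0.6.$$
Lemma 3 and (6.2) give
$$V^+-V\ge\Delta_0+\frac D{12}-O(\tau^2)-\sum_i\sigma_iB_i,\tag{7.1}$$
because $\eta\ln(1/\tau)=O(\tau^2)$.

We have $\lambda_i=O(|c_i|)$ and $\lambda_i+y_iq_i=O(c_i^2)$. Since $\Psi\ge0$, Taylor's theorem and (6.1) give
$$B_i\le4\sqrt\tau\,\lambda_i^2+\Psi'(\ell_i)(\lambda_i+y_iq_i)=O(\sqrt\tau\,c_i^2).\tag{7.2}$$

*Suppose first that $D\ge10^{-3}$.* The quantity $\Theta$ does not depend on the multipliers, so we may compute its change by raising $d_0$ continuously from $0$ to $1/3$. Lemma 2(c,d) gives $|\Theta^+-\Theta|\le11/4$. By (7.1) and (7.2),
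$$W^+-W\ge\Delta_0+10^{-3}/12-O(\sqrt\tau)\ge\Delta_0+\kappa/6.$$

*Suppose now that $D<10^{-3}$.* We show that the loss in (7.1) is negligible and that $\Theta$ decreases by a constant.

Since $D$ is an average of the numbers $1+c_i$, some row $k$ has $1+c_k<10^{-3}$. Then $|v_k+u|<0.045$. Let $I=\{j:c_{jk}\ge0.9\}$. We have $c_i\le-0.85$ for $i\in I$ and $c_j\ge-0.95$ for $j\notin I$. Consequently
$$\sigma(I)\le2,\qquad\sum_{i\in I}\sigma_i(1+c_i)\le2D,\qquad\sum_{j\notin I}\sigma_jc_j^2\le20D.\tag{7.3}$$
From $c_{ij}^2\le2(v_j^T(v_i+u))^2+2c_j^2$ and (2.1),
$$X(I)\le\sum_{i\in I}\sigma_i\bigl(4(1+c_i)+40D\bigr)\le88D.$$
Case 3 does not apply, so (2.4) fails for this set. Hence
$$-\sum_{i\in I}\sigma_if(t_i)\le880\tau D+2\eta.\tag{7.4}$$

For $i\in I$ we have $y_iq_i=-\frac12+O(1+c_i+\tau)$. By (6.1) and (6.2),
$$B_i\le O(\tau^2)-\tfrac12f(t_i)+O\bigl(\beta(1+c_i+\tau)\bigr).$$
Sum this over $I$ using (7.3) and (7.4), and use (7.2) outside $I$. We obtain $\sum\sigma_iB_i\le O(\sqrt\tau\,D+\tau^2)$. For small $\tau$, (7.1) becomes
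$$V^+-V\ge\Delta_0-O(\tau^2).\tag{7.5}$$

Now raise $d_0$ continuously from $0$ to $1/3$. The leverage of the new row is $\omega=d_0/(1+d_0)\le\frac14$. Old row $i$ has leverage $\sigma_i(1-\omega c_i^2)$, and its cosine with the new row is
$$c_i(\omega)=c_i\sqrt{\frac{1-\omega}{1-\omega c_i^2}}.$$
We claim that $1+c_i(\omega)\le3(1+c_i)$. This is clear for $c_i\ge0$. For $c_i<0$,
$$1+c_i(\omega)\le1-c_i(\omega)^2=\frac{1-c_i^2}{1-\omega c_i^2}\le\frac83(1+c_i).$$
Along the whole path, therefore,
$$\gamma_0=\omega+(1-\omega)\sum_i\sigma_ic_i^2\,c_i(\omega)\le2\omega-1+3D\le-0.497.$$
Lemma 2(d) gives $d\Theta/d\ln d_0\le-0.7\,\omega$. Integrating,
$$\Theta^+-\Theta\le-0.7\ln\tfrac43<-\tfrac15.$$
With (7.5), this yields $W^+-W\ge\Delta_0+\kappa/5-O(\tau^2)$. Since $\kappa=\tau^{3/2}/22$, the right side is at least $\Delta_0+\kappa/6$ for small $\tau$. ∎

**Proof of Theorem 3.** Let $k$ be the deleted row, so that $\sigma_k<\mu$ and all $\ell_i=O(\tau)$. Decrease $d_k$ continuously to zero. The matrix remains at least $(1-\sigma_k)H$, so it stays positive definite.

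Each other leverage increases by a factor of at most $1/(1-\sigma_k)$. Hence $\ell_j=O(\tau)$ throughout for all $j\ne k$. By (2.1), these leverages increase by $\sigma_k$ in total.

By (6.3), the terms $\sigma_j\varphi(\ell_j)$ of the remaining rows change by $O(\mu)$ in total. The term of row $k$ is $O(\mu)$, and $\ln\det H$ changes by $\ln(1-\sigma_k)$. The sum $\sum^*z_ib_i$ does not change. Finally, Lemma 2(c,d) bounds the change of $\Theta$ by $11\sigma_k$.

Thus $W$ changes by $O(\mu)=O(\tau^2)$, which is at most $\kappa/100$ for small $\tau$. ∎

All requirements on $\tau$ above are independent of $n$, $R$, $r$ and the oracle, and there are finitely many of them. One absolute constant $\tau$ therefore satisfies them all.
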